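# Policy Gradient with Price Memory in Cournot Games: An Anti-Folk Theorem for Continuous Finite-Memory Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient in a discounted repeated Cournot game whose agents can react to past prices. Each agent uses an unclipped Gaussian policy with fixed positive variance, whose mean depends only on the public price history. Suppose that the means are bounded, the price function is nonincreasing and eventually nonpositive, and the costs are convex and increasing. We prove that at a continuous rest point of policy gradient, each past price is either never used or never forgotten. Hence every Nash equilibrium in continuous finite-memory policies repeats a one-shot equilibrium, for any number of agents, discount factor and memory length. Quantitatively, the product of a finite-memory profile's gradient norm and one plus its price sensitivity is bounded below away from the one-shot rest points. For linear price and costs and unconstrained affine policies of any finite memory, we also prove global convergence. The exact natural gradient flow converges exponentially to the Cournot equilibrium from every stabilizing initialization if and only if the agents' learning rates are equal.

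## I. Introduction

Firms increasingly leave repeated market decisions to reinforcement learning agents, and it matters whether these agents compete or collude. Shi and Zhang [1] studied policy gradient in Cournot games, with each agent adjusting the mean of a noisy output. They obtained convergence to the Nash equilibrium for a linear price or for two agents. Their policies are stateless, so an agent cannot punish a rival. We ask what survives when the mean may depend on past prices.

Repeated game theory suggests that little survives. Price triggers sustain cartels under noisy monitoring [2], [3]. Without noise, even continuous reactions to the previous period sustain cooperation [4]. Q-learners find price-war strategies in simulations [5]. Possnig [6] shows that the one-shot equilibrium can be learned when the state is the last price, and that richer states can lead to collusion. Ashkenazi-Golan et al. [7] prove local convergence to strict finite-recall equilibria of finite games, which gives a folk theorem for learning.

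The impossibility results we know of need a limit or a special structure. Collusion vanishes as actions become very frequent [8] or firms very numerous [9]. It can also fail for reaction functions of the rival's last output [10], for strongly symmetric finite-memory strategies in a particular family of games [11], and for purifiable equilibria of sequential-move games [12]. Global convergence results for feedback policies are also scarce. Policy gradient can avoid the equilibria of general-sum linear-quadratic games [13], and the guarantee in [14] assumes a finite horizon and enough noise.

The *main contribution* of this paper is an exact impossibility theorem for any positive amount of Gaussian exploration. If the policies are continuous functions of finitely many past prices and no agent has a first-order improvement, then all agents ignore prices. The firms may differ, and demand need not be concave. A quantitative version shows that such policies can stay collusive while their gradients vanish only by becoming arbitrarily steep. For affine policies in a linear market, we prove that natural policy gradient with a common learning rate erases any finite memory from every stabilizing initialization. To our knowledge, all three results are new.

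Section II sets up the model. Section III states the results and outlines the arguments, and Section IV gives the proofs. Section V examines the hypotheses through examples, and Section VI concludes.

## II. Problem Setup and Preliminaries

### A. Cournot Game

**Definition 1 (Stochastic Cournot game).** Each of $N\ge2$ firms chooses a mean $x_i\in[0,\bar x_i]$ and produces $a_i=x_i+X_i$. The market signal is $s=X_0+\sum_i a_i$, the price is $p(s)$, and firm $i$ earns $p(s)a_i-C_i(a_i)$. The variables $X_i\sim\mathcal N(0,\sigma_i^2)$ are independent, with $\sigma_i>0$ for $i\geq1$. The demand shock $X_0$ may be zero.

**Assumption 1.** The functions $p,C_i:\mathbb R\to\mathbb R$ are continuous, nonconstant and of at most polynomial growth. Moreover:

- (A1) $p$ is nonincreasing, and $p(s)\le0$ for all large $s$.
- (A2) Each $C_i$ is convex and nondecreasing.

This allows both linear prices and prices floored at zero. Unlike [1], we constrain the mean and do not rectify the realized output. Section V-C returns to rectification.

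Write $\mathcal X=\prod_i[0,\bar x_i]$, $m(x)=\sum_i x_i$ and $\tau^2=\sum_{i=0}^N\sigma_i^2$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and set $P=p*\varphi_\tau$ and $\bar C_i=C_i*\varphi_{\sigma_i}$. These Gaussian convolutions are real analytic on $\mathbb R$, with $P'<0$, $\bar C_i'>0$ and $\bar C_i''\ge0$. Gaussian integration by parts gives the expected profit
$$u_i(x)=x_iP(m)+\sigma_i^2P'(m)-\bar C_i(x_i),\qquad m=m(x).$$

### B. Policy-based Reinforcement Learning

The game is repeated at dates $t=0,1,\dots$ with fresh noise and discount factor $\delta\in(0,1)$. A *policy profile* $\mu$ assigns means $\mu_t(h)\in\mathcal X$ to each history $h=(s_0,\dots,s_{t-1})$. It is *continuous* if every $\mu_t$ is. Continuous functions of past prices are a special case.

A profile has *memory $L$* if $\mu_t(h)=\mu(z)$ for a single map $\mu:\mathbb R^L\to\mathcal X$, where $z=(s_{t-1},\dots,s_{t-L})$. The signals before date $0$ are fixed arbitrarily.

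Let $V_i(h)$ be firm $i$'s expected discounted profit after $h$. Then $|V_i|\le B:=\max_{j}\max_{\mathcal X}|u_j|/(1-\delta)$, and
$$V_i(h)=u_i(\mu_t(h))+\delta\, w_{h,i}\big(m(\mu_t(h))\big),\qquad w_{h,i}=V_i(h,\cdot)*\varphi_\tau. \tag{1}$$

Let $\mathcal W$ be the set of tuples $w=(v_1*\varphi_\tau,\dots,v_N*\varphi_\tau)$ with $v_i$ measurable and $|v_i|\le B$. Every $w_h$ belongs to $\mathcal W$. For $w\in\mathcal W$, define
$$f_i^w(x)=P(m)+x_iP'(m)+\sigma_i^2P''(m)-\bar C_i'(x_i)+\delta w_i'(m), \tag{2}$$
$$R^w(x)=\operatorname{Proj}_{\mathcal X}\big(x+f^w(x)\big)-x.$$
The *policy gradient* and the *projected policy gradient* at $h$ are
$$g(h)=f^{w_h}(\mu_t(h)),\qquad r(h)=R^{w_h}(\mu_t(h)).$$
For a profile with memory $L$, the objects $V,w,g,r$ are functions of $z$.

The policy gradient theorem [15] says that the derivative of firm $i$'s discounted profit in a feasible direction $\psi_i$ is
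$$\mathbb E\sum_{t\geq0}\delta^t\psi_i(h_t)g_i(h_t). \tag{3}$$
The Fisher metric of the Gaussian policy is $\sigma_i^{-2}\mathbb E\sum_t\delta^t\psi_i(h_t)^2$, so the natural gradient [16] is $\sigma_i^2g_i$. We call $\mu$ a *rest point* if $r\equiv0$.

**Proposition 1.** *A continuous profile is a rest point if and only if no firm has a continuous feasible direction with positive derivative. For a profile with memory $L$, directions with memory $L$ suffice. In particular, every continuous Nash equilibrium is a rest point.*

*Proof.* If $r\equiv0$, then $\psi_ig_i\le0$ for every feasible $\psi_i$. Conversely, $V$ and $r$ are continuous by dominated convergence. The direction $r_i$ is feasible, has memory $L$ if $\mu$ does, and satisfies $r_ig_i\ge r_i^2$. Histories have positive densities, so (3) is positive in this direction unless $r_i\equiv0$. ∎

Let $\mathcal E$ be the zero set of $R^0$, which consists of the rest points of the one-shot game. It contains all pure one-shot Nash equilibria. For linear price and costs it is the single Cournot equilibrium.

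## III. Stochastic Cournot Game with Memory

**Theorem 1.** *Under Assumption 1, let $\mu$ be a continuous rest point.*

1. *Fix a date $k$. If $\mu_t$ does not depend on $s_k$ for all sufficiently large $t$, then no $\mu_t$ depends on $s_k$.*
2. *If $\mu$ has memory $L<\infty$, then it equals a constant $x\in\mathcal E$. If it is also a Nash equilibrium of the repeated game, then $x$ is a Nash equilibrium of the one-shot game.*

The next theorem treats approximate rest points. Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure $\gamma$ on $\mathbb R^L$. Let $\nabla\mu$ be the Jacobian of $\mu$ with respect to the past signals.

**Theorem 2.** *Fix a game satisfying Assumption 1, a discount factor and a memory $L$. For every $d>0$ there is $c>0$ such that every Lipschitz profile with memory $L$ satisfies*
$$\min_{x\in\mathcal E}\|\mu-x\|\ge d\quad\Longrightarrow\quad\|r\|\,\big(1+\|\nabla\mu\|\big)\ge c.$$

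Thus any training procedure that drives $\|r\|$ to zero with $\|\nabla\mu\|$ bounded approaches $\mathcal E$. This holds whatever algorithms and learning rates the firms use. Section V-A shows that the exponent one on $\|\nabla\mu\|$ cannot be lowered.

For affine policies we can prove convergence itself. Consider the *linear market* $p(s)=\alpha-s$, $C_i(a)=c_ia$, with unconstrained means. Its Cournot equilibrium is
$$x_i^*=\alpha-c_i-\frac{N\alpha-\sum_jc_j}{N+1}.$$
Take policies
$$\mu_i(z)=\theta_i+\sum_{k=1}^LK_{ik}z_k,\qquad K_k:=\sum_iK_{ik}.$$
The profile is *stabilizing* if $1-\sum_kK_k\zeta^k$ has no complex zero with $|\zeta|\le\sqrt\delta$. This is the usual condition for finite discounted second moments.

For such a profile, $g_i$ is again affine in $z$. The natural policy gradient flow is therefore
$$\dot\mu_i=\eta_i\,g_i. \tag{4}$$
The dot denotes the derivative in training time $T$, and the learning rate $\eta_i>0$ absorbs the factor $\sigma_i^2$.

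**Theorem 3.** *Consider (4) in the linear market, with any $N\ge2$, $L\ge1$ and $\delta\in(0,1)$.*

1. *Suppose all $\eta_i$ equal $\eta$. From every stabilizing affine profile, the flow exists and remains stabilizing for all $T\ge0$. There is a constant $C$, depending on the game and the initialization, such that for every $i$*
$$|\theta_i-x_i^*|+\sum_k|K_{ik}|\le C(1+\eta T)e^{-\eta T}.$$
2. *If the $\eta_i$ are not all equal, some stabilizing initialization reaches the boundary of the stabilizing set in finite time.*

The proofs rest on three lemmas. The first says that no bounded promise of future rewards can support a continuum of current outputs.

**Lemma 1.** *Under Assumption 1, $R^w$ has finitely many zeros in $\mathcal X$ for every $w\in\mathcal W$.*

To prove it, we reduce the first-order conditions to one equation in total output, as in [17], and continue that equation analytically to very large outputs. Analytic signal densities were used for a different purpose in [3], to show that optimal equilibria are bang-bang.

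Theorem 1 then follows by backward induction. At the last date on which a price is used, it can only select among finitely many outputs, and a continuous selection is constant. This kind of unraveling from the oldest observation is familiar from [12]. Here Lemma 1 takes the place of sequential moves and payoff perturbations.

**Lemma 2.** *Under Assumption 1, for every $d>0$ there is $c>0$ such that*
$$\int\big(|R^w(x(q))|-c\big)^+\,|x'(q)|\,dq\ge c$$
*for every $w\in\mathcal W$ and every Lipschitz path $x(\cdot)$ in $\mathcal X$, on a compact interval, whose image has diameter at least $d$.*

Lemma 2 assigns a fixed cost to any transition between outputs, in the spirit of Modica and Mortola [18]. Applying it to one lag at a time gives Theorem 2.

**Lemma 3.** *In the linear market with all $\eta_i=1$, the vector $K=(K_1,\dots,K_L)$ obeys an autonomous equation. From every stabilizing initial value, its solution exists and is stabilizing for all $T\ge0$, and $|K|\le C(1+T)^{L-1}e^{-(N+1)T}$.*

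The equation for $K$ is triangular, so the oldest lag decays first. The difficulty is to keep the closed loop stable in the meantime. We do this with a maximum principle for its spectral density.

Two remarks delimit the results. First, Theorems 1 and 2 concern the gradient over all policy directions. A small parametric family may have other critical points, and we do not claim that training of nonlinear policies always settles. Second, policies see only the scalar market signal. Policies that observe individual actions, as in the experiments of [19], are not covered.

## IV. Proofs of the Main Results

### A. Proof of Lemma 1

Suppose that $R^w$ has infinitely many zeros. Then infinitely many lie in the relative interior of one face of $\mathcal X$. Let $I\neq\emptyset$ be the set of free coordinates on this face, and let $m_0$ be the sum of the fixed ones. At these zeros, $f_i^w=0$ for $i\in I$.

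Treat $x_i$ and $m$ in (2) as independent real variables. The derivative in $x_i$ is
$$P'(m)-\bar C_i''(x_i)\le P'(m)<0.$$
So for every $m\in\mathbb R$, expression (2) vanishes at exactly one $x_i=b_i(m)\in\mathbb R$. By the analytic implicit function theorem, $b_i$ is real analytic on $\mathbb R$.

Each of the chosen zeros is therefore determined by its total $m$, and this total satisfies
$$\sum_{i\in I}b_i(m)=m-m_0. \tag{5}$$
Equation (5) has infinitely many solutions in a compact interval. By analyticity it holds for every $m\in\mathbb R$.

Summing the equations that define the $b_i$ gives
$$\frac{d}{dm}\sum_{i\in I}\big(\delta w_i+\sigma_i^2P'\big)=\sum_{i\in I}\bar C_i'(b_i(m))-|I|P(m)-(m-m_0)P'(m). \tag{6}$$
For $m>m_0$, some $b_i(m)$ is positive by (5). The first term on the right is then at least $c_0:=\min_i\bar C_i'(0)>0$. Also $-(m-m_0)P'(m)>0$, and $\limsup_{m\to\infty}P(m)\le0$ by (A1).

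Hence (6) is at least $c_0/2$ for all large $m$. But the function being differentiated is bounded above by $NB$, because $w_i\le B$ and $P'<0$. This is a contradiction. ∎

### B. Proof of Theorem 1

Let $t>k$, and suppose that $\mu_{t'}$ does not depend on $s_k$ for any $t'>t$. Then the values at date $t+1$ do not depend on $s_k$. Hence neither does $w_h$, for histories $h$ of length $t$.

Fix every coordinate of such a history except $s_k$, and call the common continuation $w$. Since $r\equiv0$, the map $s_k\mapsto\mu_t(h)$ takes values in the zero set of $R^w$. This set is finite by Lemma 1. The map is continuous on $\mathbb R$, so it is constant. Backward induction on $t$ proves part 1.

With memory $L$, the signal $s_k$ is unused after date $k+L$. By part 1, $\mu(s_{L-1},\dots,s_0)$ depends on none of its arguments, so it is a constant $x$. The values are then constant, so $w_h'=0$ and $R^0(x)=0$. Finally, against constant rivals, any profitable one-shot deviation can be repeated at every date. This proves part 2. ∎

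### C. Proof of Lemma 2

Set $\bar m=\sum_i\bar x_i$ and
$$\|w\|_*=\max_{0\le m\le\bar m}\big(|w(m)|+|w'(m)|\big).$$
The set $\mathcal W$ is compact in this norm. Indeed, a bounded sequence in $L^\infty(\mathbb R)$ has a weak-$*$ convergent subsequence. Along it, $w$ and $w'$ converge pointwise, and the uniform bound on $w''$ makes the convergence uniform on $[0,\bar m]$. Since projection is nonexpansive, we also have
$$|R^w(x)-R^{\tilde w}(x)|\le\|w-\tilde w\|_*. \tag{7}$$

Fix $\tilde w\in\mathcal W$. By Lemma 1 and Brouwer's theorem, $R^{\tilde w}$ has $n$ zeros with $1\le n<\infty$. Let $U$ be the union of the open balls of radius $d/(4n)$ around them. Choose $b>0$ with $|R^{\tilde w}|\ge3b$ on $\mathcal X\setminus U$. By (7), $|R^w|\ge2b$ there whenever $\|w-\tilde w\|_*<b$.

A path of diameter at least $d$ contains a point $x^0$ such that $|x(q)-x^0|$ takes every value in $[0,d]$. The values taken while $x(q)\in U$ have measure at most $d/2$. The path therefore has length at least $d/2$ outside $U$.

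The claim thus holds near $\tilde w$ with $c=\min(b,bd/2)$. Cover $\mathcal W$ by finitely many such neighborhoods and take the smallest constant. ∎

### D. Proof of Theorem 2

Suppose the theorem fails. Then there are Lipschitz profiles $\mu^n$, at distance at least $d$ from $\mathcal E$, with
$$\varepsilon_n:=\|r^n\|(1+\|\nabla\mu^n\|)\to0.$$
By the Cauchy–Schwarz inequality, for every lag $\ell$,
$$\int|r^n|\,|\partial_\ell\mu^n|\,d\gamma\le\varepsilon_n. \tag{8}$$

For $A>0$ and a continuous function $F$ on $\mathbb R^L$, let $\operatorname{osc}_\ell F(z)$ be the diameter of the values of $F$ as $z_\ell$ ranges over $[-A,A]$ with the other coordinates fixed. For $F(z)=w_z$ we measure this diameter in $\|\cdot\|_*$.

Call a uniformly bounded sequence $F^n$ *$\ell$-flat* if $\int\operatorname{osc}_\ell F^n\,d\gamma\to0$ for every $A$. By boundedness, the same limit then holds with $\gamma$ replaced by any finite measure that has a density. We prove three implications.

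*Step 1: if $\ell<L$ and $V^n$ is $(\ell+1)$-flat, then $w^n$ is $\ell$-flat.* The function
$$\chi(s)=\max_{0\le m\le\bar m}\big(\varphi_\tau+|\varphi_\tau'|\big)(s-m)$$
is integrable, and
$$\operatorname{osc}_\ell w^n(z)\le\int\operatorname{osc}_{\ell+1}V^n(s,z_1,\dots,z_{L-1})\,\chi(s)\,ds. \tag{9}$$
Integrating in $z$ proves the claim.

*Step 2: if $w^n$ is $\ell$-flat, then so is $\mu^n$.* Fix $A$ and $d'>0$, and take $c$ from Lemma 2 for $d'$. Consider a coordinate segment on which $\operatorname{osc}_\ell\mu^n\ge d'$ and $\operatorname{osc}_\ell w^n\le c$. Let $w$ be the value of $w^n$ at one point of it. By (7), along the whole segment,
$$|r^n|\ge\big(|R^w(\mu^n)|-c\big)^+.$$
Lemma 2 then gives $\int_{-A}^A|r^n||\partial_\ell\mu^n|\,dz_\ell\ge c$.

By (8) and Fubini's theorem, the set of such segments has Gaussian measure at most $\varepsilon_n/(c\,\varphi_1(A))$. The set of segments with $\operatorname{osc}_\ell w^n>c$ also has vanishing measure. Since $d'$ is arbitrary, $\mu^n$ is $\ell$-flat.

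*Step 3: if $w^n$ and $\mu^n$ are $\ell$-flat, then so is $V^n$.* The functions $u_i$ are Lipschitz on $\mathcal X$, and the members of $\mathcal W$ are uniformly Lipschitz. So (1) gives
$$\operatorname{osc}_\ell V^n\le C(\operatorname{osc}_\ell\mu^n+\operatorname{osc}_\ell w^n).$$

The continuation $w^n_z$ does not depend on $z_L$, so it is $L$-flat. Applying the three steps downward from $\ell=L$ shows that $\mu^n$ and $V^n$ are flat in every coordinate.

Let $F^n$ be either sequence, and let $Z,Z'$ be independent with law $\gamma$. Replacing the coordinates of $Z$ by those of $Z'$ one at a time gives
$$\mathbb E|F^n(Z)-F^n(Z')|\le\sum_\ell\int\operatorname{osc}_\ell F^n\,d\gamma+C\,\mathbb P(|Z_1|>A).$$
Let $n\to\infty$ and then $A\to\infty$. Along a subsequence, $\mu^n$ and $V^n$ converge to constants $x$ and $v$ in $L^1(\gamma)$, and by boundedness in $L^2(\gamma)$.

The kernel bound used in (9) now gives $\|w_z^n-v\|_*\to0$ in measure. Hence $r^n\to R^0(x)$ in measure. Since $\|r^n\|\to0$, we obtain $x\in\mathcal E$. This contradicts the distance bound. ∎

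### E. Proof of Lemma 3

*The gradient.* Fix a state $z$. Let $y_t$ and $x_{i,t}$ be the signal and the outputs along the noise-free path from $z$, so that $y_{-k}=z_k$ and $y_t=\sum_ix_{i,t}$ for $t\ge0$. Define the impulse responses
$$\sum_{t\ge0}G_t\zeta^t=\Big(1-\sum_kK_k\zeta^k\Big)^{-1},\qquad H_{i,t}=\sum_kK_{ik}G_{t-k},$$
with $G_t=0$ for $t<0$.

Noise changes the discounted profit by a constant that depends on neither $z$ nor the date-$0$ means. Differentiating the noise-free profit in firm $i$'s date-$0$ output therefore gives
$$g_i(z)=\alpha-c_i-y_0+\sum_{t\ge0}\delta^t\big[H_{i,t}(\alpha-c_i-y_t)-G_tx_{i,t}\big]. \tag{10}$$
On the stabilizing set, this series converges geometrically and is smooth in the parameters.

We have $H_{i,0}=0$ and $\sum_iH_{i,t}=G_t$ for $t\ge1$. Up to a term independent of $z$, it follows that
$$\sum_ig_i(z)=-(N-1)y_0-2\sum_{t\ge0}\delta^tG_ty_t,\qquad\frac{\partial y_t}{\partial z_k}=\sum_{j\ge k}K_jG_{t-j+k}.$$

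Put $\kappa_k=\delta^{k/2}K_k$ and $a(\zeta)=1-\sum_k\kappa_k\zeta^k$. The profile is stabilizing exactly when $a$ has no zero in the closed unit disk. Define the spectral density
$$S(\omega)=|a(e^{\mathrm i\omega})|^{-2}=\sum_{n\in\mathbb Z}\rho_ne^{\mathrm in\omega}.$$
For $n\ge0$ we have $\rho_{-n}=\rho_n=\delta^{-n/2}\sum_t\delta^tG_tG_{t-n}$. In particular, $\rho_0\ge1$. Comparing coefficients of $z_k$ in the sum of the equations (4) yields
$$\dot\kappa_k=-(N-1)\kappa_k-2\sum_{j=k}^L\rho_{j-k}\kappa_j. \tag{11}$$
This equation is autonomous.

*The maximum principle.* On the unit circle, $aS=1/\bar a$ has no Fourier coefficients of positive index. This gives the Yule–Walker equations $\rho_k=\sum_j\kappa_j\rho_{k-j}$ for $k\ge1$. Comparing coefficients, we obtain
$$a(\zeta)\sum_{n\ge1}\rho_n\zeta^n=\sum_{k=1}^L\zeta^k\sum_{j=k}^L\rho_{j-k}\kappa_j.$$
Thus (11) reads $\dot a=(N-1)(1-a)+2a\sum_{n\ge1}\rho_n\zeta^n$. Dividing by $a$ and taking real parts on the circle gives
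$$\partial_T\log S=2(N-1)\big(1-\operatorname{Re}(1/a)\big)-2(S-\rho_0). \tag{12}$$

Let $M=\max_\omega S(\omega)$. Since $a(0)=1$, the maximum of $|a|$ on the circle is at least $1$. Bernstein's inequality states that $\max|a'|\le L\max|a|$ on the circle. Hence $|a|\ge1/2$, and so $S\le4$, on an arc of length $1/L$. As $\rho_0$ is the mean of $S$,
$$M-\rho_0\ge\frac{M-4}{2\pi L}.$$
At every maximizer of $S$, equation (12) now gives
$$\partial_T\log S\le2(N-1)(1+\sqrt M)-\frac{M-4}{\pi L}.$$
The right side is negative when $\sqrt M\ge2\pi LN$. The right derivative of $\log M$ is the largest value of $\partial_T\log S$ over the maximizers. Therefore
$$M(T)\le\bar M:=\max\{M(0),(2\pi LN)^2\}.$$

By the minimum modulus principle, $|a|\ge\bar M^{-1/2}$ on the closed disk. Also $|\kappa_k|\le\binom Lk$, since the zeros of $a$ lie outside the disk. So $\kappa$ stays in a compact subset of the stabilizing set, and the solution exists for all time.

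*Decay.* In (11), the diagonal coefficient is $-(N-1+2\rho_0)\le-(N+1)$. The remaining terms involve only $\kappa_j$ with $j>k$, and their coefficients are bounded by $2\bar M$. Variation of constants, applied downward from $k=L$, gives
$$|\kappa_k|\le C(1+T)^{L-k}e^{-(N+1)T}.\qquad∎$$

### F. Proof of Theorem 3

*Equal rates.* Rescale time so that $\eta=1$, and write $K^{(i)}=(K_{i1},\dots,K_{iL})$. By (10),
$$\dot K^{(i)}=-K-D(K)K^{(i)}$$
for a smooth matrix function $D$. When $K=0$, the path $(y_t)_{t\ge0}$ does not depend on $z$, and $G_t=0$ for $t\ge1$. Hence $D(0)=I$.

Given $K(T)$, this equation is linear, so its solution exists for all time. By Lemma 3, $e^T|K(T)|$ is integrable and $D(K)=I+O(|K|)$. Grönwall's inequality gives $|K^{(i)}|\le Ce^{-T}$.

Next, $g_i(0)$ is affine in $\theta$, with coefficients that are smooth in the slopes. When all slopes vanish, it equals $\alpha-c_i-\theta_i-\sum_j\theta_j$. Thus $\theta$ exists for all time, and $\xi=\theta-x^*$ satisfies
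$$\dot\xi=-(I+\mathbf 1\mathbf 1^\top)\xi+O(e^{-T})(1+|\xi|).$$
Since $I+\mathbf 1\mathbf 1^\top\succeq I$, Grönwall's inequality gives $|\xi|\le C(1+T)e^{-T}$.

*Unequal rates.* Profiles that use only the first lag form an invariant set. On it, put $q_i=\sqrt\delta K_{i1}$ and $q=\sum_iq_i$. The profile is stabilizing when $|q|<1$, and (10) gives
$$\dot q_i=-\eta_i\Big(q+q_i\frac{1+q^2}{1-q^2}\Big).$$
Multiplying by $1-q^2$ gives a polynomial vector field with the same orbits in $|q|<1$.

Since the $\eta_i$ are not all equal, there is a point with $q=1$ and $\sum_i\eta_iq_i<0$. There, the new field increases $q$ at the rate $-2\sum_i\eta_iq_i>0$. The orbit through this point therefore arrives from $|q|<1$ in finite rescaled time. The original time is the integral of $1-q^2$ over the rescaled time, so it is also finite. ∎

## V. Examples and Investigative Studies

The first two examples use identical firms with $p(s)=2-s$, $C_i(a)=a$ and $\bar x_i=1$. We fix $N$ and $\delta$ and take $\tau$ small. The firms share a total mean $m$ equally. Up to a constant, industry profit is $\Pi(m)=m(1-m)$. Each firm's one-shot marginal profit is $\Gamma(m)/N$, where $\Gamma(m)=N-(N+1)m$. The monopoly output is $1/2$, and the Cournot output is $m^*=N/(N+1)$.

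### A. A Jump Permits Collusion

Consider a one-lag trigger in the style of [2]. The total mean is $m_0=1/2$ if the last signal is at most $y$, and $m_1$ otherwise. Let $\Phi$ be the standard normal distribution function. By (1), the difference in industry value between the two states is
$$\Delta=\frac{\Pi(m_0)-\Pi(m_1)}{1-\delta\big[\Phi(\frac{y-m_0}\tau)-\Phi(\frac{y-m_1}\tau)\big]}.$$
The profile is a rest point if
$$E_j:=\Gamma(m_j)-\delta\Delta\,\varphi_\tau(y-m_j)=0,\qquad j=0,1.$$

On the rectangle $y\in[\frac12,\frac12+\sqrt\tau]$, $m_1\in[m^*-\tau,m^*]$, the quantity $\Delta$ lies between positive constants. For small $\tau$, $E_0$ has opposite signs on the two faces where $y$ is extreme. Likewise $E_1$ has opposite signs on the two faces where $m_1$ is extreme. The Poincaré–Miranda theorem gives a common zero.

At this zero, $\varphi_\tau(y-\frac12)$ is bounded, so $(y-\frac12)/\tau\to\infty$ as $\tau\to0$. Discounted profit from the cooperative state therefore tends to the monopoly level. Theorem 1 thus needs continuity.

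Now fix a small $\tau$, and replace the jump by a linear ramp of width $\varepsilon$. By (1), the change $e$ in $w$, in the supremum norm, satisfies $e\le C\varepsilon+\delta e$. So $V$ changes by $O(\varepsilon)$ off the ramp, and $w'$ changes by $O(\varepsilon)$. Hence $r$ is $O(\varepsilon)$ off the ramp and $O(1)$ on it, which gives
$$\|r\|=O(\varepsilon^{1/2}),\qquad\|\nabla\mu\|=O(\varepsilon^{-1/2}).$$
The distance from $\mathcal E$ stays bounded below. Theorem 2 therefore fails if $1+\|\nabla\mu\|$ is raised to any power less than one.

### B. Fading Memory Permits Collusion

Fix a target $\hat m\in(\frac12,m^*)$. Let the total mean start at $M_0=\hat m$ and follow the recurrent rule
$$\Pi(M_{t+1})=\Pi(\hat m)-\frac{\tau\sqrt e}{\delta}\,\Gamma(M_t)\sin\frac{s_t-M_t}{\tau},\qquad M_{t+1}>\tfrac12.$$
For small $\tau$, this rule is well defined and smooth, and it keeps $M_t$ within $O(\tau)$ of $\hat m$.

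The sine has conditional mean zero, so each firm's value is $\Pi(M_t)/N$ plus a constant. Taking the Gaussian expectation gives
$$w_{h,i}(m)=\text{const}-\frac{\tau\,\Gamma(M_t)}{\delta N}\sin\frac{m-M_t}\tau.$$
Thus $\delta w_{h,i}'(M_t)=-\Gamma(M_t)/N$, and $g\equiv0$. This continuous rest point has expected industry profit $\Pi(\hat m)>\Pi(m^*)$ at every date. Moreover,
$$\Big|\frac{\partial M_{t+1}}{\partial M_t}\Big|\le\frac{\sqrt e\,\Gamma(\hat m)}{\delta(2\hat m-1)}+O(\tau).$$
This is less than one when $\hat m$ is near $m^*$ and $\tau$ is small. So in Theorem 1, forgetting a price cannot be weakened to geometric decay of its influence.

### C. Rectified Outputs

Suppose that outputs are $a_i=(x_i+X_i)^+$, as in [1], that the firms are identical, and that $\sigma_0>0$. Then Theorem 1 still holds for symmetric profiles.

For a bounded continuation $v$, put
$$Q_i(x)=\mathbb E\big[p(s)a_i-C_i(a_i)+\delta v(s)\big].$$
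The policy gradient is now $\partial_iQ_i$. Since $Q_i$ is a Gaussian convolution in $x$, the function $F(y)=\partial_iQ_i(y,\dots,y)$ is analytic on $\mathbb R$.

As $y\to\infty$, the revenue term contributes at most $\mathbb E\,p(s)^+\to0$ to $F$. The cost term eventually contributes less than a fixed negative number. By symmetry, the last term is $\delta/N$ times the derivative of the bounded function $y\mapsto\mathbb E\,v(s)$.

Hence $F\not\equiv0$, and $F$ has finitely many zeros in $[0,\bar x_i]$. These zeros and the two endpoints are the only possible symmetric means at a rest point. The proof in Section IV-B now applies unchanged.

## VI. Conclusion

In Cournot games satisfying Assumption 1, with unclipped Gaussian exploration and bounded means, continuous policies with finite price memory have no rest points beyond those of the one-shot game. A rest point that reacts to prices needs either a discontinuity or unbounded memory, and both possibilities occur. In linear markets, natural policy gradient with a common learning rate takes every stabilizing affine profile to the Cournot equilibrium. It remains open whether Theorem 1 extends to asymmetric rectified policies or to policies that observe individual outputs.
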